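# Minimax comparison of distributions for the simplex with balls of $L_1$ or trace type removed

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification. Primary 62G10; Secondary 62C20, 46B09*

*Key words and phrases:* minimax hypothesis testing, two-sample problem, integral probability metrics, trace norm, cotype

## Abstract

Samples of sizes $n\le m$ are drawn from arbitrary distributions $P$ and $Q$; the value $m=\infty$ means that $Q$ is known. We test $P=Q$ against $\|\int\phi\,d(P-Q)\|\ge\rho$, where $\phi$ is a bounded measurable map into a separable Banach space. No smoothness and no bounds on likelihood ratios are assumed. The separation radius $\rho(n,m)$ is taken in the worst case over $Q$.

If the space is $L_p$, $1\le p\le2$, or the trace class, we find this radius up to absolute constants for all $\phi,n,m$:
$$\rho(n,m)\asymp G_n+e_k,\qquad k=\big\lceil n\sqrt{\min(m,n^2)}\,\big\rceil .$$
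Here $G_n$ is the value of an extreme problem over Gaussian priors, and $e_k$ is the worst mean error of the empirical measure of $k$ observations. In particular, if $e_k\asymp k^{-s}$ with $0<s\le1/2$, then the rate is $n^{-\min(3s/2,1/2)}$ for two samples of size $n$. For a known $Q$ and $s\ne1/4$ it is $n^{-\min(2s,1/2)}$.

These rates do not extend to all spaces of cotype 2. For every $s\in(0,1/2)$ we construct a distance of cotype 2 for which both $e_n$ and $\rho(n,m)$ are of order $n^{-s}$.

## 1 Introduction

### 1.1 Setting

Let $\Omega$ be a measurable space with measurable points, let $\mathcal B$ be a separable real Banach space, and let $\phi:\Omega\to\mathcal B$ be bounded, measurable and not constant. For a finite signed measure $\mu$ put
$$\phi\mu=\int\phi\,d\mu,\qquad \|\mu\|=\|\phi\mu\|_{\mathcal B},$$
and let $|\mu|_1$ be its total variation. A shift of $\phi$ does not change distances between probability measures. So we assume that $\phi(x_0)=0$ for some $x_0\in\Omega$, and we put $\Delta=\sup_x\|\phi(x)\|$.

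We observe independent samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_m$ from $Q$, where $n\le m$. The hypotheses are
$$H_0:\ P=Q,\qquad H_1:\ \|P-Q\|\ge\rho. \tag{1.1}$$
For a given $Q$ the alternative is the simplex of all distributions with a ball removed.

Let $\rho(n,m)$ be the infimum of those $\rho$ for which some randomized test has both error probabilities at most $1/4$, uniformly in $P$ and $Q$. For $m=\infty$ the test may depend on $Q$, and $\rho(n,\infty)$ is the supremum over $Q$ of the corresponding radii. A known $Q$ can be simulated, so $\rho(n,m)$ is nonincreasing in $m\le\infty$.

The accuracy of estimation is measured by
$$e_k=\sup_P E\|\hat P_k-P\|,$$
where $\hat P_k$ is the empirical measure of $k$ observations from $P$. The test which rejects when $\|\hat P_n-\hat Q_n\|>8e_n$ gives
$$\rho(n,m)\le16e_n. \tag{1.2}$$
We ask for the true order of $\rho(n,m)$ and for tests which attain it.

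Below $c,C$ are positive absolute constants, and $\asymp$ means equality up to such constants, unless a dependence is indicated. The $\varepsilon_j$ are independent random signs and the $g_j$ are independent standard Gaussian variables. Hilbert norms are written $|\cdot|$, and the Hilbert–Schmidt norm is written $\|\cdot\|_{HS}$.

### 1.2 Discussion

Ingster (1997) studied the detection of a Gaussian mean lying in an $l_q^n$-ball with an $l_p^n$-ball removed. For $p\le q$ the answer is given by a quadratic extreme problem over priors. For $p>q$ the least favorable signals may have rare large coordinates, and then this answer can fail.

Problem (1.1) is a sampling version of the second situation. The simplex plays the role of the $l_1$-ball, the norm $\|\cdot\|$ is dominated by $\Delta|\cdot|_1$, and $P$ may be concentrated on a set of very small $Q$-measure. We want to know for which norms a Gaussian extreme problem still gives the right order.

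To state this extreme problem, let $\nu$ be a finitely supported probability measure on $\Omega$. Let $z$ be a random function on its support, and put $S(x,y)=Ez(x)z(y)$. We regard $S$ as an operator in $L_2(\nu)$. Call the pair $(\nu,z)$ *admissible* if
$$\operatorname{tr}S=\sum_xS(x,x)\nu(x)\le1,\qquad \|S\|_{HS}^2=\sum_{x,y}S(x,y)^2\nu(x)\nu(y)\le n^{-2}.$$
Write $z\nu$ for the measure with density $z$ with respect to $\nu$, and put
$$G_n^2=\sup\{E\|z\nu\|^2:\ (\nu,z)\text{ admissible},\ z\text{ centered Gaussian}\}. \tag{1.3}$$
The first constraint keeps the signal $z$ in the unit ball of $L_2(\nu)$ on average. The second is the usual condition for a Gaussian prior to be hard to detect in white noise of level $n^{-1/2}$; compare Ermakov (1990).

Problem (1.1) has mostly been studied for one distance at a time. For total variation on a finite set, the case of a known $Q$ was solved by Paninski (2008) and Valiant and Valiant (2017). Equal samples were treated by Batu et al. (2013), Valiant (2011) and Chan et al. (2014), and unequal samples by Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016). For $l_p$-distances see Waggoner (2015) and Chhor and Carpentier (2020). For the Wasserstein distance see Do Ba et al. (2011), and for negative Besov norms under conditions on the densities see Tang and Yang (2023).

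For a general class of test functions, Bun, Desai and Ferreira Pinto (2026) describe the sample size for testing a known $Q$ through Rademacher averages, up to a quadratic gap. They ask for a tight characterization.

Theorem 1 gives such a characterization, in the worst case over $Q$, for every distance induced by a bounded map into $L_1$ or into the trace class. It also covers two samples of arbitrary sizes. Theorem 2 gives lower and upper bounds for an arbitrary norm. Theorem 3 shows that for a general norm of cotype 2, nearly singular alternatives can make (1.2) exact in order. We do not study sharp constants, the radius at an individual $Q$, or the cost of computing the tests.

Several ingredients come from earlier work.

- As in Ingster (1997), the main statistic is combined with an auxiliary test, which removes the alternatives under which that statistic behaves badly.
- The main statistic is a kernel $U$-statistic (Gretton et al., 2012) with a regularized kernel (Harchaoui et al., 2008; Hagrass et al., 2024). Fitting the kernel to a pilot sample generalizes the flattening of Diakonikolas and Kane (2016).
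- The priors with random signs, and with heavy and light points, adapt those used for total variation in the papers above.
- Lemma 6.1 is a form of the noncommutative Rosenthal inequality (Junge, 2006; Junge and Xu, 2008; see also Haagerup and Musat, 2007). We include a short proof.

Section 2 states the results, and Sections 3–8 contain the proofs.

## 2 Main results

Put
$$k(n,m)=\big\lceil n\sqrt{\min(m,n^2)}\,\big\rceil,\qquad\text{so that } n\le k(n,m)\le n^2 .$$
The space $\mathcal B$ has *cotype 2* with constant $\kappa$ if $\sum\|v_j\|^2\le\kappa^2E\|\sum g_jv_j\|^2$ for all finite families $v_j\in\mathcal B$.

### 2.1 Gaussian case: norms of trace type

We say that $\mathcal B$ is of *trace type* if each of its finite-dimensional subspaces admits a linear map $T$ into a space of Hermitian matrices with
$$\|v\|\le\|Tv\|_{\rm tr}\le2\|v\|.$$
Here $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

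The trace class is of trace type. Using diagonal matrices, so is $L_1$, and hence so are its subspaces, including $L_p$ for $1\le p\le2$. Thus the definition covers total variation, total variation after smoothing by any probability density, mean discrepancies with bounded kernels, and tree and sliced 1-Wasserstein distances on bounded sets.

**Theorem 1.** *Let $\mathcal B$ be of trace type. Then for all $\phi$ and all $n\le m\le\infty$,*
$$\rho(n,\infty)\asymp G_n,\qquad \rho(n,m)\asymp G_n+e_{k(n,m)},$$
*with absolute constants.*

So for $m\le n^2$, not knowing $Q$ adds to the radius the error of estimation from $n\sqrt m$ observations.

### 2.2 General case: arbitrary norms

Define $G_n^*$ by (1.3) without the requirement that $z$ be centered Gaussian. Then $G_n\le G_n^*\le\Delta$.

Let $r_k$ be the least number with the following property: for every finite $F\subset\Omega$ there is a map $\psi$ from $F$ into the unit ball of a Hilbert space such that
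$$\|\mu\|\le r_k\big(|\mu|_1+\sqrt k\,|\psi\mu|\big)\quad\text{for all }\mu\text{ supported by }F. \tag{2.1}$$
This is a version of the approximate factorization norm of Linial and Shraibman (2009).

**Theorem 2.** *Let $\mathcal B$ be any separable Banach space, let $n\le m\le\infty$, and put $k=k(n,m)$.*

*1. Lower bounds. One has*
$$\rho(n,m)\ge c\Big(e_k+n^{-1/2}\max_{l\le n^2}l^{1/4}e_l\Big). \tag{2.2}$$
*If $\mathcal B$ has cotype 2 with constant $\kappa$, then also*
$$\rho(n,m)\ge c\,\kappa^{-1/2}G_n. \tag{2.3}$$

*2. Upper bounds. One has*
$$\rho(n,m)\le C(G_n^*+r_k), \tag{2.4}$$
$$G_n^*\le Cn^{-1/2}\sum_{j\ge0:\ 2^j\le n^2}2^{j/4}r_{2^j}. \tag{2.5}$$

*3. If $\mathcal B$ is of trace type, then $G_n^*\asymp G_n$ and $r_l\asymp e_l$ for all $l$.*

**Corollary 2.1.**

*1. If $\mathcal B$ is of trace type, then*
$$c\,n^{-1/2}\max_{l\le n^2}l^{1/4}e_l\ \le\ G_n\ \le\ Cn^{-1/2}\sum_{2^j\le n^2}2^{j/4}e_{2^j}.$$
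*Hence the sequence $(e_l)$ determines all the radii $\rho(n,m)$ up to a factor $C\log(2n)$.*

*2. Let $0<s\le1/2$, $e_l\asymp l^{-s}$ and $r_l=O(l^{-s})$. (For trace type the last condition is automatic.) Then, with constants independent of $n$ and $m$,*
$$\rho(n,n)\asymp n^{-\min(3s/2,\,1/2)}.$$
*If $s\ne1/4$, then also $\rho(n,m)\asymp n^{-1/2}+k(n,m)^{-s}$, and in particular $\rho(n,\infty)\asymp n^{-\min(2s,\,1/2)}$.*

**Proof of the Corollary.** Part 1 follows from Theorem 1, (2.2), (2.5) and part 3 of Theorem 2.

In part 2, (2.2) gives the lower bound $n^{-1/2}+k^{-s}$. The right side of (2.5) is $O(n^{-1/2})$ for $s>1/4$, and it is $O(n^{-2s})=O(k^{-s})$ for $s<1/4$. For $s=1/4$ it is $O(n^{-1/2}\log 2n)$, which is $O(k(n,n)^{-1/4})$. It remains to apply (2.4). $\square$

**Remark 2.1.**

1. For total variation on $d\ge2$ points one has $e_l\asymp\min(1,\sqrt{d/l})$. The two bounds in part 1 of the Corollary agree, and we recover the known formula
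$$\rho(n,m)^2\asymp\min\Big\{1,\ \frac{\sqrt d}{n}+\frac{d}{n\sqrt m}\Big\}.$$
The same formula holds for the trace distance between the second-moment matrices of arbitrary distributions on the unit ball of $R^d$. Indeed, here $\phi(x)=xx^T$. The inequality $\|\cdot\|_{\rm tr}\le\sqrt d\,\|\cdot\|_{HS}$ bounds $e_l$ from above, and distributions on an orthonormal basis bound it from below.

2. The condition on $r_l$ also holds for many norms without any assumption of trace type. Let $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$ and $s<1/2$. Suppose that for each $j$ the class $\mathcal F$ is uniformly approximated within $O(2^{-js})$ by a space of bounded functions of dimension $2^j$. Applying John's theorem to the differences of successive approximations gives maps $\psi_j$ with $|\psi_j|\le1$ and
$$\|\mu\|\le O(2^{-Js})|\mu|_1+\sum_{j\le J}w_j|\psi_j\mu|,\qquad w_j\asymp2^{j(1/2-s)}.$$
With $w=\sum w_j$ and $\psi=\bigoplus\sqrt{w_j/w}\,\psi_j$, the last sum is at most $w|\psi\mu|$. So $r_l=O(l^{-s})$. This covers the 1-Wasserstein distance on $[0,1]^d$, $d\ge3$, where $e_l\asymp l^{-1/d}$ (Dudley, 1969).

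3. The sequence $(e_l)$ does not determine $G_n$ up to constants. Both of the following distances have $e_l\asymp l^{-1/4}$.

   For the $l_{4/3}$-distance on a countable set, Hölder's inequality gives $E\|z\nu\|_{4/3}^2\le\sum S(x,x)\nu(x)^{3/2}\le1/n$. So $G_n\le Cn^{-1/2}$.

   On $[0,1)$ take the distance $\sum_j2^{-j/4}\sum_{|I|=2^{-j}}|\mu(I)|$, where $I$ runs over dyadic intervals. Let $J=\lfloor\log_2n\rfloor\ge1$ and let $\nu$ be uniform on the grid of step $2^{-J}$. Give the Haar functions of level $j<J$, normalized in $L_\infty$, independent Gaussian coefficients of variance $2^{j/2}/(3n\sqrt J)$. This pair is admissible and shows that $G_n\ge cJ^{3/4}n^{-1/2}$.

### 2.3 Degenerate case: a norm of cotype 2

Spaces of trace type have cotype 2, and cotype 2 is enough for the lower bound (2.3). It does not, however, guarantee any improvement on (1.2).

**Theorem 3.** *For every $s\in(0,1/2)$ there are a countable set $\Omega$, a separable space $\mathcal B$ of cotype 2 with constant $7$, and a bounded map $\phi:\Omega\to\mathcal B$ such that*
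$$\rho(n,m)\asymp e_n\asymp n^{-s}\qquad\text{for all } n\le m\le\infty .$$
*The constants depend only on $s$.*

## 3 Proof of Theorem 2: lower bounds

### 3.1 Preliminaries

Put
$$R_k=\sup_PE\Big\|\frac1k\sum_{j=1}^k\varepsilon_j\phi(X_j)\Big\|,$$
where the $X_j$ are independent with law $P$. Symmetrization gives $e_k\le2R_k$ and $R_k\le2e_k+\Delta/\sqrt k$. The measures $(\delta_x+\delta_{x_0})/2$ and Khintchine's inequality give $e_k\ge\Delta/(2\sqrt{2k})$. Applying (2.1) to $\mu=k^{-1}\sum\varepsilon_j\delta_{x_j}$ gives $R_k\le 2r_k$. Therefore
$$e_k\le2R_k,\qquad R_k\le5e_k,\qquad R_k\le2r_k. \tag{3.1}$$

**Lemma 3.1.** *If $\mathcal B$ has cotype 2 with constant $\kappa$, then $G_n^*\le\kappa G_n$.*

**Proof.** Let $(\nu,z)$ be admissible. The mean of a finite-dimensional random vector lies in the convex hull of its values. So there are finitely many functions $z_j$ and weights $p_j\ge0$ with
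$$S=\sum p_j\,z_j\otimes z_j,\qquad E\|z\nu\|^2=\sum p_j\|z_j\nu\|^2 .$$
The Gaussian function $\sum g_j\sqrt{p_j}\,z_j$ has covariance $S$. Apply the cotype inequality to the vectors $\sqrt{p_j}\,\phi(z_j\nu)$. $\square$

We use the standard Bayesian bound. Suppose that one prior is concentrated on $H_0$, that another gives mass at least $0.9$ to $\{\|P-Q\|\ge\rho\}$, and that the two mixtures assign probabilities differing by at most $0.4$ to every event. Then $\rho(n,m)\ge\rho$, because $0.9\cdot\frac34-\frac14>0.4$. In particular, distributions on two points $x_0,x$ give
$$\rho(n,\infty)\ge c\Delta/\sqrt n. \tag{3.2}$$

Priors may be built on any finite set which is mapped into $\Omega$, since a test on $\Omega$ induces a test on that set. Thus repeated points may be treated as distinct. We may also add a point $*$, mapped to $x_0$, with $\phi(*)=0$.

Given $l$, choose $x_1,\dots,x_l$ with $E\|\sum\varepsilon_j\phi(x_j)\|\ge lR_l/2$. Let $\beta_j$ be i.i.d. Bernoulli variables with mean at least $1/2$, independent of the signs; the case $\beta_j\equiv1$ is allowed. The variable $\|\sum\beta_j\varepsilon_j\phi(x_j)\|$ has mean at least $lR_l/4$ by Jensen's inequality, and variance at most $l\Delta^2$ by the Efron–Stein inequality. Hence, if
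$$R_l\ge200\Delta/\sqrt l, \tag{3.3}$$
then by Chebyshev's inequality, with probability at least $0.99$,
$$\Big\|\sum\beta_j\varepsilon_j\phi(x_j)\Big\|\ge\frac{lR_l}{8},\qquad \Delta\Big|\sum\beta_j\varepsilon_j\Big|\le\frac{lR_l}{16}. \tag{3.4}$$

### 3.2 Known $Q$

Let $\nu$ be finitely supported and let $h$ be a function on its support with values in $[-1,1]$. Put
$$\bar h=\int h\,d\nu,\qquad Q=\tfrac12(\nu+\delta_*),\qquad P_h=Q+\tfrac12(h\nu-\bar h\delta_*).$$
Then $\|P_h-Q\|=\|h\nu\|/2$. For a random $h$ with an independent copy $h'$, the divergence of the mixture $EP_h^n$ from $Q^n$ satisfies
$$1+\chi^2=E\big(1+\langle T_0h,h'\rangle\big)^n\le E\exp\big(n\langle T_0h,h'\rangle\big). \tag{3.5}$$
Here $T_0h=(h+\bar h)/2$ is a contraction in $L_2(\nu)$.

For independent standard Gaussian vectors $\xi,\xi'$ and a matrix $M$ with $\|M\|_{HS}\le1/4$,
$$Ee^{\langle M\xi,\xi'\rangle}=\det(I-MM^T)^{-1/2}\le(15/16)^{-1/2}. \tag{3.6}$$
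The same upper bound holds for vectors of random signs, because $\cosh u\le e^{u^2/2}$. If the right side of (3.5) obeys this bound, the probabilities of any event under the two hypotheses differ by less than $0.1$.

*The maximum in (2.2).* Let $l\le n^2$. We show that $\rho(n,\infty)\ge cl^{1/4}R_l/\sqrt n$. If (3.3) fails, this follows from (3.2). Otherwise let $\nu$ be uniform on $x_1,\dots,x_l$, and put $h(x_j)=a\varepsilon_j$ with $a=l^{1/4}/(2\sqrt n)$. The exponent in (3.5) is a bilinear form in the signs, and its matrix has Hilbert–Schmidt norm at most $na^2/\sqrt l=1/4$. By (3.4), $\|h\nu\|\ge aR_l/8$ with probability at least $0.99$. The Bayesian bound gives the claim.

*The bound (2.3).* Take an admissible Gaussian pair $(\nu_0,z_0)$, with covariance $S_0$, such that $E\|z_0\nu_0\|^2\ge G_n^2/4$. Put
$$w(x)=\frac{1+S_0(x,x)}{1+\operatorname{tr}S_0}\ge\frac12,\qquad \nu=w\nu_0,\qquad z=\frac{z_0}{2w}.$$
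The new pair is admissible, and
$$S(x,x)\le1\ \text{ for all }x,\qquad E\|z\nu\|^2\ge G_n^2/16 .$$
We use the bounded prior
$$h=\sin(tz),\qquad t^2=1/(8000\kappa).$$

First we estimate the distance. Suppose that $\Pr(\|z\nu\|\le a)\ge1/20$ for some $a$. Then every functional of norm one, applied to $\phi(z\nu)$, has standard deviation at most $20a$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|z\nu\|\le(20a)^2$. Chebyshev's inequality then gives $(E\|z\nu\|^2)^{1/2}\le a+(\sqrt{20}+1)20a<200a$. Consequently,
$$\Pr(\|z\nu\|>G_n/800)\ge0.95 .$$

The remainder $\zeta=\sin(tz)-tz$ is centered, and $E\zeta(x)^2\le\frac{15}{36}t^6S(x,x)^3\le t^6S(x,x)$. The absolute correlation between functions of two jointly Gaussian variables is at most that between the variables themselves (Gebelein, 1941). Hence
$$|E\zeta(x)\zeta(y)|\le t^6|S(x,y)|,$$
and the pair $(\nu,t^{-3}\zeta)$ is again admissible. By Lemma 3.1 and Markov's inequality, $\|\zeta\nu\|\le5\kappa t^3G_n$ with probability at least $0.96$. Thus $\|h\nu\|\ge tG_n/1600$ with probability at least $0.9$.

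Next we estimate (3.5). The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that
$$Ee^{F(z)}\le E\exp\big(\tfrac\pi2F'(z)y\big)$$
for a centered Gaussian vector $z$, an independent copy $y$, and a smooth Lipschitz function $F$ with $EF(z)=0$. Apply it first in $z$ and then in $z'$. Both times the function is odd, so its mean is zero. We obtain
$$1+\chi^2\le E\exp\Big(n\big(\tfrac{\pi t}2\big)^2\big\langle T_0(y\cos tz),\,y'\cos tz'\big\rangle\Big).$$
Given $z$ and $z'$, the exponent is a Gaussian bilinear form with matrix $n(\pi t/2)^2S^{1/2}T_1S^{1/2}$, where $T_1$ is a contraction. Its Hilbert–Schmidt norm is at most $n(\pi t/2)^2\|S\|_{HS}\le1/4$. So (3.6) applies, and (2.3) follows.

### 3.3 Unknown $Q$

It remains to prove that $\rho(n,m)\ge cR_k$ for $k=k(n,m)$. For $m\ge n^2$ this is the case $l=n^2$ above. So let $m<n^2$. Then $k\ge m$ and $k^2\ge n^2m$. By (3.2) we may assume (3.3) with $l=k$.

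Fix a small absolute constant $a\le1/100$. Independently declare each of the points $x_1,\dots,x_k$ *heavy* with probability $\omega=m/(2k)$, and *light* otherwise. Define weights $p_j,q_j$ as follows.

- At a heavy point, $p_j=q_j=a/m$.
- At a light point, $q_j=a/k$. Under the null prior $p_j=a/k$, and under the alternative prior $p_j=(1+\varepsilon_j)a/k$.
- At the point $*$, both weights equal $1$.

Obtain $P$ and $Q$ by dividing these weights by their sums $Z_P$ and $Z_Q$.

With probability at least $0.99$ there are at most $50m$ heavy points, and then $Z_P\le2$. Let $\beta_j$ be the indicator that $x_j$ is light. By (3.4), under the alternative prior, with probability at least $0.98$,
$$\|P-Q\|\ge\frac{\|\sum(p_j-q_j)\phi(x_j)\|-\Delta|Z_P-Z_Q|}{Z_P}\ge\frac{aR_k}{32}.$$

Consider the experiment in which independent Poisson counts with means $100np_j$ and $100mq_j$ are observed at all points, including $*$. After random ordering, these counts yield samples from $P$ and $Q$. Whatever the weights, their sizes are at least $n$ and $m$ with probability at least $0.97$. Since $0.98\cdot0.97>0.9$, it is enough to show that the two mixtures are close in this experiment.

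Both mixtures are products over the points, and they agree at $*$. Let $\pi_u$ be the Poisson law with mean $u$, and put
$$\gamma=100a,\qquad\lambda=\gamma n/k,\qquad\lambda'=\gamma m/k,\qquad\Lambda=\gamma n/m.$$
At one point $x_j$, the two laws of the pair of counts satisfy
$$f_0(i,i')=(1-\omega)\pi_\lambda(i)\pi_{\lambda'}(i')+\omega\pi_\Lambda(i)\pi_\gamma(i'),$$
$$f_1(i,i')-f_0(i,i')=(1-\omega)\,d(i)\,\pi_{\lambda'}(i'),\qquad d=\tfrac12(\pi_0+\pi_{2\lambda})-\pi_\lambda .$$
Here $|d(0)|,|d(1)|\le\lambda^2$, and $|d(i)|\le(2\lambda)^i/i!$ for $i\ge2$. Also
$$\sum_{i'}\frac{\pi_{\lambda'}(i')^2}{\pi_\gamma(i')}=e^{(\lambda'-\gamma)^2/\gamma}\le e,\qquad \frac{\lambda^2}{\Lambda}=\frac{\gamma nm}{k^2}\le1 .$$
Bound $f_0$ from below by its first term for $i\le1$, and by its second term for $i\ge2$. This gives
$$\sum\frac{(f_1-f_0)^2}{f_0}\le C\lambda^3+\frac C\omega\sum_{i\ge2}\frac{(4\lambda^2/\Lambda)^i}{i!}\le C\gamma^2\,\frac{n^3+n^2m}{k^3}\le\frac{C\gamma^2}{k}.$$
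For the products, therefore, $1+\chi^2\le e^{C\gamma^2}$. A small enough $a$ makes the mixtures as close as required. Together with (3.1), this completes the proof of part 1. $\square$

## 4 Preparations for the upper bounds

We first make some reductions in the proof of (2.4).

Since $\rho(n,m)\le2\Delta$ and $G_n^*\ge\Delta/\sqrt n$ (take $\nu=\delta_x$), we may assume $n\ge4$. By monotonicity in $m$ we may assume $m\le n^2$.

We may also assume that $\Omega$ is countable. Indeed, $\mathcal B$ is separable. So for any $\delta>0$ each observation can be measurably replaced by a point of a fixed countable subset of $\Omega$, changing $\phi$ by at most $\delta$. Distances then change by at most $2\delta$, while $G_n^*$ and $r_k$ do not increase.

Exhaust $\Omega$ by finite sets, and take a pointwise convergent subsequence of the kernels $\langle\psi(x),\psi(y)\rangle$ from (2.1). The limit kernel defines one map $\psi$ from $\Omega$ into the unit ball of a Hilbert space $H$. By continuity, (2.1) holds with this $\psi$ for all finite signed measures.

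The next two lemmas adapt $\psi$ to a finitely supported probability measure $\nu$.

**Lemma 4.1.** *There is an operator $W\succeq0$ in $L_2(\nu)$ with $\|W\|_{HS}\le1$ such that*
$$\|h\nu\|^2\le(G_n^*)^2\big(|h|^2+n\langle Wh,h\rangle\big)\qquad\text{for all }h\in L_2(\nu).$$

**Proof.** Let $z$ have any law on the unit sphere of $L_2(\nu)$, with second-moment operator $S$. Dividing $z$ by $(1+n\|S\|_{HS})^{1/2}$ makes the pair admissible. Hence
$$E\big[\|z\nu\|^2-(G_n^*)^2(1+n\langle Wz,z\rangle)\big]\le0\qquad\text{for }W=S/\|S\|_{HS}.$$
The left side is affine and continuous in the law of $z$ and in $W$, and both range over convex compact sets. By the minimax theorem one $W$ serves for all laws. Take point masses and use homogeneity. $\square$

For a bounded map $\theta:\Omega\to H$ and a probability measure $P$, write $\Theta_P=\int\theta\otimes\theta\,dP$.

**Lemma 4.2.** *There is a linear contraction $A$ in $H$ such that the map $\theta=\sqrt k\,A\psi$ satisfies*
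$$\|\mu\|\le r_k|\mu|_1+(G_n^*+2r_k)\,|\theta\mu|\qquad\text{for all }\mu, \tag{4.1}$$
$$\|\Theta_\nu\|_{HS}\le2n. \tag{4.2}$$

**Proof.** For $u\in H$ consider
$$\min_{h\in L_2(\nu)}\big\{|h|^2+n\langle Wh,h\rangle+k\,|u-\psi(h\nu)|^2\big\}. \tag{4.3}$$
This is a nonnegative quadratic form in $u$. The choice $h=0$ shows that it is at most $k|u|^2$. So it equals $k|Au|^2$ for a contraction $A$.

Let $h$ be the minimizer for $u=\psi\mu$. By Lemma 4.1, $\|h\nu\|\le G_n^*|\theta\mu|$. By (2.1),
$$\|\mu-h\nu\|\le r_k\big(|\mu|_1+|h|+\sqrt k\,|\psi(\mu-h\nu)|\big)\le r_k\big(|\mu|_1+2|\theta\mu|\big).$$
Adding these two bounds gives (4.1).

Define $T:L_2(\nu)\to H$ by $Th=\theta(h\nu)$. Then $TT^*=\Theta_\nu$ and $\operatorname{tr}T^*T=\int|\theta|^2d\nu\le k$. Taking $u=\psi(h\nu)$ in (4.3) shows that $T^*T\preceq I+nW$. Therefore
$$\|\Theta_\nu\|_{HS}^2=\operatorname{tr}(T^*T)^2\le\operatorname{tr}\big(T^*T(I+nW)\big)\le k+n\|\Theta_\nu\|_{HS}.$$
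Since $k\le n^2$, this gives (4.2). $\square$

## 5 Upper bounds for an arbitrary norm

### 5.1 The tests

Let $\nu$ be the empirical measure of the last $\lceil m/2\rceil$ observations $Y_i$, which we call the pilot sample. Take $\theta$ from Lemma 4.2. Since $A$ is a contraction,
$$\|\Theta_Q-\Theta_\nu\|_{HS}\le k\,\Big\|\int\psi\otimes\psi\,d(Q-\nu)\Big\|_{HS}.$$
The map $\psi$ does not depend on the data, so the last norm has mean square at most $2/m$. Also $k\le2n\sqrt m$. By (4.2) and Markov's inequality, with probability at least $0.99$,
$$\|\Theta_Q\|_{HS}\le31n. \tag{5.1}$$
This step is the reason for the choice $k\asymp n\sqrt m$.

Put $n'=\lfloor n/2\rfloor$ and $Z_i=\theta(X_i)-\theta(Y_i)$ for $i\le n'$. Define
$$U=\binom{n'}2^{-1}\sum_{i<j\le n'}\langle Z_i,Z_j\rangle,\qquad V=\binom n2^{-1}\sum_{i<j\le n}\frac{\langle\theta(X_i),\theta(X_j)\rangle^2}{n^2}.$$
The test is
$$\mathbf 1_{\{U>B_1\}\cup\{V>B_2\}}, \tag{5.2}$$
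where $B_1,B_2$ are absolute constants.

### 5.2 The study of the tests (5.2)

Condition on a pilot sample which satisfies (5.1). Put
$$D=|\theta(P-Q)|^2,\qquad\sigma=\|\Theta_P\|_{HS}/n .$$
The covariance operator $\Gamma$ of $Z_1$ satisfies $0\preceq\Gamma\preceq\Theta_P+\Theta_Q$. So $\|\Gamma\|_{HS}\le(\sigma+31)n$. We have $EU=D$ and
$$\operatorname{Var}U=\frac4{n'}\langle\Gamma EZ_1,EZ_1\rangle+\frac{2\|\Gamma\|_{HS}^2}{n'(n'-1)}\le C\big(D(\sigma+31)+(\sigma+31)^2\big). \tag{5.3}$$

Let $v(x,y)=\langle\theta(x),\theta(y)\rangle^2/n^2$ and $v_1(x)=\int v(x,y)\,dP(y)$. Since $|\theta|^2\le k\le n^2$, we have $0\le v\le n^2$ and $0\le v_1\le n\sigma$. Both functions have mean $\sigma^2$. Hence $EV=\sigma^2$ and
$$\operatorname{Var}V\le\frac4nEv_1^2+\frac2{n(n-1)}Ev^2\le4\sigma^3+4\sigma^2. \tag{5.4}$$

Under $H_0$ we have $D=0$ and $\sigma\le31$. So for large enough $B_1,B_2$ the conditional probability of rejection is at most $0.2$. Fix such $B_1,B_2$.

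Under the alternative there are two cases.

- By (5.4), there is an absolute $B_3$ such that $\sigma\ge B_3$ implies $\Pr(V\le B_2)\le0.2$.
- By (5.3), there is an absolute $B_4$ such that $\sigma<B_3$ and $D\ge B_4$ imply $\Pr(U\le B_1)\le0.2$.

By (4.1), the inequality $D\ge B_4$ holds whenever
$$\|P-Q\|\ge2r_k+\sqrt{B_4}\,(G_n^*+2r_k).$$
Adding the probability that (5.1) fails, both errors are at most $0.21$. This proves (2.4).

### 5.3 Proof of (2.5)

Let $(\nu,z)$ be admissible. The eigenvalues $s_1\ge s_2\ge\dots$ of $S$ satisfy $s_i\le1/(n\sqrt i)$.

For $l=2^j\le n^2$, let $z_l$ be the projection of $z$ onto the eigenvectors with indices in $[l,2l)$. Then $E|z_l|^2\le\sqrt l/n$. Take $\psi$ from (2.1) with $l$ in place of $k$. The operator $h\mapsto\psi(h\nu)$ has Hilbert–Schmidt norm at most $1$, so $E|\psi(z_l\nu)|^2\le1/(n\sqrt l)$. Hence
$$(E\|z_l\nu\|^2)^{1/2}\le2r_l\,l^{1/4}n^{-1/2}.$$

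Now let $l$ be the largest of these powers of two, so that $n^2/2<l\le n^2$. The remaining part $z'$ of $z$ satisfies $E|z'|^2\le1$ and $E|\psi(z'\nu)|^2\le1/(n\sqrt l)$. Its contribution is at most $2r_l\le3r_l\,l^{1/4}n^{-1/2}$. Summation gives (2.5). $\square$

## 6 Upper bounds for norms of trace type

Spaces of trace type have cotype 2 with an absolute constant (Tomczak-Jaegermann, 1974). So $G_n^*\asymp G_n$ by Lemma 3.1. By (3.1), part 3 of Theorem 2 will follow from
$$r_k\le18R_k\qquad\text{for all }k. \tag{6.1}$$

**Lemma 6.1.** *Let $\Phi$ map a finite set $F$ into Hermitian matrices, and let $\nu$ be a probability measure with support $F$. Put $R=E\|k^{-1}\sum_{j\le k}\varepsilon_j\Phi(X_j)\|_{\rm tr}$, where the $X_j$ are independent with law $\nu$. Then there are a function $a\ge0$ and a Hilbert-valued map $\psi$ on $F$ such that $\int a\,d\nu\le1$, $\int|\psi|^2d\nu\le1$, and*
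$$\|\Phi\mu\|_{\rm tr}\le3R\Big(\sum_xa(x)|\mu(x)|+\sqrt k\,|\psi\mu|\Big)\qquad\text{for all }\mu\text{ on }F.$$

The proof is in Section 8. Here we turn the bounds in the mean into uniform bounds.

Fix a finite $F\subset\Omega$. Consider the pairs $(a,K)$, where $a\ge0$ and $K$ is a positive semidefinite kernel on $F$, such that
$$\|\mu\|\le6R_k\Big(\sum_xa(x)|\mu(x)|+\sqrt{k\,K(\mu,\mu)}\Big)\qquad\text{for all }\mu\text{ on }F.$$
These pairs form a convex set, because the square root is concave. Apply Lemma 6.1 to $\Phi=T\phi$, where $T$ comes from the definition of trace type. It shows that for every $\nu$ with support $F$, some pair satisfies
$$\int\big(a(x)+K(x,x)\big)\,d\nu(x)\le2. \tag{6.2}$$

We claim that some pair has $a(x)+K(x,x)<3$ for all $x$. Otherwise, separation from the open set $(-\infty,3)^F$ gives a probability measure $\nu_0$ for which the integral in (6.2) is at least $3$ for every pair. Mix $\nu_0$ with the uniform law on $F$, with weights $0.9$ and $0.1$. The integral is then at least $2.7$ for every pair, which contradicts (6.2).

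For the pair just found, write $K(x,y)=3\langle\psi(x),\psi(y)\rangle$. Then $|\psi|\le1$, and (6.1) follows. Theorem 2 is proved. $\square$

**Proof of Theorem 1.** The three parts of Theorem 2 give $\rho(n,m)\asymp G_n+e_{k(n,m)}$. For the first formula it remains to check that $e_{n^2}\le CG_n$.

Take any points $x_1,\dots,x_k$ with $k=n^2$, and let $\nu$ be their empirical measure. Let $z(x)$ be the average of the $g_j$ over those $j$ for which $x_j=x$. Then $S=I/k$ on a space of dimension at most $k$, so the pair is admissible. Also $z\nu=k^{-1}\sum g_j\delta_{x_j}$. Jensen's inequality gives $G_n\ge\sqrt{2/\pi}\,R_k$, and (3.1) finishes the proof. $\square$

## 7 Proof of Theorem 3

Fix $s'\in(s,1/2)$ and $\tau\in(0,1-2s')$. For each integer $D\ge1$ we construct a finite problem in which $D$ observations are not enough to detect a constant distance. We then join these problems.

### 7.1 The alternatives

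Put $b=\lceil3D/\tau\rceil$ and $K=100b^2$. For a large integer $L$ put
$$\Omega_D=\{1,\dots,K\}\times\{1,\dots,L\},\qquad N=L^{D+1},\qquad M=\lfloor L^{1-\tau}\rfloor,\qquad\eta=\sqrt{K/M}.$$
Let $Q$ be uniform on $\Omega_D$.

**Lemma 7.1.** *For all large $L$ there are sets $V_1,\dots,V_N\subset\Omega_D$, each of size $K$, with two properties.*

*1. For every index set $I$ with $|I|\le M$ there are disjoint sets $A_v\subset V_v$, $v\in I$, with $|V_v\setminus A_v|\le b$.*

*2. If $P_v$ is uniform on $V_v$, then $N^{-1}\sum_vP_v^D$ and $Q^D$ differ by at most $0.1$ on every event.*

The proof, in Section 8, uses the standard random construction of unbalanced expanders; see Guruswami, Umans and Vadhan (2009) for background.

Since $s'<(1-\tau)/2$, we can fix $L\ge2$ so large that, in addition,
$$\eta\,(KL)^{s'}\le1. \tag{7.1}$$

### 7.2 The norm

Call a family $(A_v)_{v\in I}$ a *packing* if its sets are disjoint, $A_v\subset V_v$, and $|V_v\setminus A_v|\le b$. The size of $I$ is not restricted. For $\mu\in R^{\Omega_D}$ put
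$$\|\mu\|_0=\inf_{\mu=\mu'+\mu''}\big(|\mu'|_1+\sqrt b\,|\mu''|_2\big),\qquad J(\mu)=\max_{\text{packings}}\Big(\sum_v\mu(A_v)^2\Big)^{1/2},$$
$$\|\mu\|_{(D)}=\|\mu\|_0+J(\mu)+\eta|\mu|_1 .$$
The seminorm $J$ is modeled on the tree norm of James (1974). We have
$$\|\delta_x\|_{(D)}\le3,\qquad J(\mu)\le\sqrt K|\mu|_2,\qquad\|P_v-Q\|_{(D)}\ge(P_v-Q)(V_v)\ge\tfrac12. \tag{7.2}$$

On a small support, $J$ is a Hilbert seminorm up to an error controlled by $\|\cdot\|_0$.

**Lemma 7.2.** *Let $F\subset\Omega_D$ and $|F|\le M$. There is a packing $(A_v)_{v\in I}$ such that $H_F(\mu)=(\sum_{v\in I}\mu(A_v)^2)^{1/2}$ satisfies*
$$H_F(\mu)\le J(\mu)\le H_F(\mu)+3\|\mu\|_0\qquad\text{for all }\mu\text{ supported by }F.$$

**Proof.** Let $I=\{v:|V_v\cap F|>2b\}$. If $|I|\ge M$, Lemma 7.1 would give $M$ disjoint sets, each containing more than $b$ points of $F$. This is impossible. So $|I|<M$, and Lemma 7.1 provides a packing indexed by $I$.

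Let $(A'_v)_{v\in I'}$ be any packing. Then
$$\mu(A'_v)=\begin{cases}\mu(A_v)+\mu(A'_v\setminus A_v)-\mu(A_v\setminus A'_v),&v\in I'\cap I,\\ \mu(A'_v\cap F),&v\in I'\setminus I.\end{cases}$$
The sets $A'_v\setminus A_v$ and $A'_v\cap F$ occurring here form one disjoint family. The sets $A_v\setminus A'_v$ form another. All of them have at most $2b$ points.

For such a family, the Euclidean norm of the vector of masses is a seminorm in $\mu$. It is bounded both by $|\mu|_1$ and by $\sqrt{2b}\,|\mu|_2$, and hence by $\sqrt2\,\|\mu\|_0$. The lemma follows because $2\sqrt2<3$. $\square$

**Lemma 7.3.** *The norm $\|\cdot\|_{(D)}$ has cotype 2 with constant $7$. For all $x_1,\dots,x_k\in\Omega_D$,*
$$E\Big\|\sum\varepsilon_j\delta_{x_j}\Big\|_{(D)}\le C_s\min\big(k,\ k^{1-s'}D^{s'}\big), \tag{7.3}$$
*where $C_s$ does not depend on $D$ or $k$.*

**Proof.** Given $\mu_1,\dots,\mu_k$, put $\sigma(x)=(\sum_j\mu_j(x)^2)^{1/2}$. Let $F$ consist of $M$ points with the largest values of $\sigma$. Outside $F$ one has $\sigma\le|\sigma|_1/M$, so
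$$\sqrt K\,|\sigma\mathbf 1_{F^c}|_2\le\eta|\sigma|_1. \tag{7.4}$$

Minkowski's inequality gives $(\sum|\mu_j|_1^2)^{1/2}\le|\sigma|_1$. A decomposition $\sigma=\sigma'+\sigma''$ induces the decompositions $\mu_j=\mu_j\sigma'/\sigma+\mu_j\sigma''/\sigma$ on the support of $\sigma$. It follows that $(\sum\|\mu_j\|_0^2)^{1/2}\le\|\sigma\|_0$ as well.

Put $\Xi=\sum g_j\mu_j$. By Lemma 7.2, (7.2) and (7.4),
$$\begin{aligned}\Big(\sum J(\mu_j)^2\Big)^{1/2}&\le\big(EH_F(\Xi\mathbf 1_F)^2\big)^{1/2}+3\|\sigma\|_0+\eta|\sigma|_1\\&\le\big(EJ(\Xi)^2\big)^{1/2}+3\|\sigma\|_0+2\eta|\sigma|_1 .\end{aligned}$$
The norm $\|\cdot\|_0+\eta|\cdot|_1$ depends only on the absolute values of the coordinates. So Jensen's inequality gives $\|\sigma\|_0+\eta|\sigma|_1\le\sqrt{\pi/2}\,E\|\Xi\|_{(D)}$. Altogether the cotype constant is at most $1+4\sqrt{\pi/2}<7$.

For (7.3) take $\mu_j=\delta_{x_j}$ and now $\Xi=\sum\varepsilon_j\delta_{x_j}$. Then $E\|\Xi\|_0\le\sqrt{bk}$, $E|\Xi|_1\le|\sigma|_1$ and $EH_F(\Xi\mathbf 1_F)\le\sqrt k$. Also
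$$|\sigma|_1\le\min\big(k,\sqrt{kKL}\big)\le k^{1-s'}(KL)^{s'}.$$
Lemma 7.2, (7.4) and (7.1) give
$$E\|\Xi\|_{(D)}\le5\sqrt{bk}+2\eta|\sigma|_1\le5\sqrt{bk}+2k^{1-s'}.$$
This proves (7.3) for $k\ge D$. For $k<D$ use the bound $3k$ from (7.2). $\square$

### 7.3 Joining the problems

Let $\Omega$ be the disjoint union of a point $x_0$ and the sets $\Omega_D$, $D=1,2,4,\dots$. Let $\mathcal B$ be the $l_2$-sum of the spaces $(R^{\Omega_D},\|\cdot\|_{(D)})$. It has cotype 2 with constant $7$. Put $\phi(x_0)=0$, and $\phi(x)=D^{-s}\delta_x$ for $x\in\Omega_D$.

The right side of (7.3) increases with $k$. Hence, by the triangle inequality,
$$e_k\le2R_k\le2C_s\sum_DD^{-s}\min\big(1,(D/k)^{s'}\big)\le C'_s\,k^{-s}.$$

Given $n$, choose $D$ with $n\le D<2n$. Part 2 of Lemma 7.1 and (7.2) give $\rho(n,\infty)\ge\frac12(2n)^{-s}$. By (1.2),
$$\tfrac12(2n)^{-s}\le\rho(n,\infty)\le\rho(n,m)\le16e_n\le16C_s'\,n^{-s}.$$
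Theorem 3 is proved. $\square$

## 8 Proof of Lemmas 6.1 and 7.1

**Proof of Lemma 6.1.** We may assume $\Phi\ne0$. For a matrix-valued function $y$ on $F$ define the norm
$$\mathcal N(y)=\max\Big\{\max_x\|y(x)\|_{\rm op},\ \Big\|k\int y^*y\,d\nu\Big\|_{\rm op}^{1/2}\Big\}.$$
For constant matrices $A,B$ it satisfies $\mathcal N(AyB)\le\|A\|_{\rm op}\|B\|_{\rm op}\mathcal N(y)$. Put
$$\Lambda=\max\Big\{\int\operatorname{tr}(\Phi y)\,d\nu:\ y\text{ Hermitian},\ \mathcal N(y)\le1\Big\}.$$

*Step 1: $\Lambda\le3R$.* Let $y$ be a maximizer and let $t=1/2$. The matrices
$$u_j=\sqrt{I-t^2y(X_j)^2}+\mathrm i\,t\,\varepsilon_jy(X_j),\qquad j=1,\dots,k,$$
are independent and unitary. Their common mean $w$ is Hermitian, and
$$0\preceq I-w\preceq t^2\int y^2d\nu\preceq(t^2/k)I .$$
The product $u=u_1\cdots u_k$ is unitary, and $E(\varepsilon_ju\mid X_j)=\mathrm i\,t\,w^{j-1}y(X_j)w^{k-j}$. Therefore
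$$R\ge\operatorname{Im}E\operatorname{tr}\Big(u\cdot\frac1k\sum_j\varepsilon_j\Phi(X_j)\Big)=t\int\operatorname{tr}(\Phi\tilde y)\,d\nu,\qquad\tilde y=\frac1k\sum_{j=1}^kw^{j-1}y\,w^{k-j}.$$
The function $\tilde y$ is Hermitian. We have $\|I-w^j\|_{\rm op}\le jt^2/k$ and
$$y-w^{j-1}y\,w^{k-j}=(I-w^{j-1})y+w^{j-1}y\,(I-w^{k-j}).$$
So $\mathcal N(y-\tilde y)\le t^2$. By the definition of $\Lambda$, this gives $R\ge t(1-t^2)\Lambda=3\Lambda/8$.

*Step 2: duality.* Let $\operatorname{col}y$ be the block column with blocks $\sqrt{\nu(x)}\,y(x)$, $x\in F$. The second term in $\mathcal N(y)$ equals $\sqrt k\,\|\operatorname{col}y\|_{\rm op}$. By the Hahn–Banach theorem there are a matrix function $\alpha$ and a block column $Z$ such that, for all Hermitian $y$,
$$\int\operatorname{tr}(\Phi y)\,d\nu=\operatorname{Re}\int\operatorname{tr}(\alpha^*y)\,d\nu+\sqrt k\,\operatorname{Re}\operatorname{tr}(Z^*\operatorname{col}y),$$
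and
$$\int\|\alpha\|_{\rm tr}\,d\nu+\|Z\|_{\rm tr}\le\Lambda .$$
By the polar decomposition, $Z=(\operatorname{col}\psi)Z_0$, where $\psi$ is a matrix function with $\int\|\psi\|_{HS}^2d\nu\le1$ and $\|Z_0\|_{HS}\le\Lambda$. Thus $\Phi(x)$ is the Hermitian part of $\alpha(x)+\sqrt k\,\psi(x)Z_0$. Hence
$$\|\Phi\mu\|_{\rm tr}\le\sum_x\|\alpha(x)\|_{\rm tr}\,|\mu(x)|+\Lambda\sqrt k\,\|\psi\mu\|_{HS}.$$
Take $a=\|\alpha\|_{\rm tr}/\Lambda$ and use Step 1. $\square$

**Proof of Lemma 7.1.** Let the $V_v$ be the graphs of independent uniformly random functions from $\{1,\dots,K\}$ to $\{1,\dots,L\}$. We show that each property holds with probability tending to one as $L\to\infty$.

Fix $I$ with $|I|=l\le M$, and reveal the $Kl$ points of these graphs one at a time. Each point repeats an earlier one with conditional probability at most $M/L\le L^{-\tau}$. So at least $bl$ repetitions occur with probability at most $2^{Kl}L^{-\tau bl}$. Since $\tau b\ge D+2$, the sum over all $I$ is at most
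$$\sum_{l\ge1}\big(N2^KL^{-\tau b}\big)^l\le\sum_{l\ge1}(2^K/L)^l\to0 .$$
Outside this event, $|\bigcup_{v\in I}V_v|\ge(K-b)|I|$ whenever $|I|\le M$. Hall's marriage theorem now gives property 1.

Under $Q^D$ and under each $P_v^D$, the first coordinates of the observations are independent and uniform. They are distinct except with probability at most $D^2/(2K)\le0.005$. Fix distinct first coordinates. Under $Q^D$ the second coordinates are uniform on a set of $L^D$ elements. Under the mixture, their law is the empirical measure of $N$ independent uniform elements of that set. The expected $l_1$-distance between these two laws is at most $(L^D/N)^{1/2}=L^{-1/2}$. Averaging over the first coordinates and applying Markov's inequality gives property 2. $\square$
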